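\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Synchronization of Nonidentical and Noisy Pulse-Coupled Oscillators on a Directed Ring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a directed ring of oscillators coupled by instantaneous excitatory pulses. Every unit has its own period and its own phase response curve of positive slope. We assume that the response of each unit at zero phase is at least the amount by which its free period can exceed the shortest one in the ring. This tolerance does not depend on the number of units. Without noise, every orbit then either synchronizes exactly in finite time or falls onto one of finitely many unstable waves. For leaky integrate-and-fire units, almost every choice of currents within the tolerance gives synchrony from almost every initial state, which is a generic form of Peskin's second conjecture for this network. With bounded independent threshold noise within the tolerance, every initial state synchronizes almost surely, and the mean local disorder tends to zero uniformly in the system size. Outside the tolerance, a stable conduction block can coexist with synchrony.
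\end{abstract}

\maketitle

Collective rhythms in nature are produced by imperfect components. No two pacemaker cells, neurons, or fireflies have the same natural period, none of them repeats its own period exactly, and each one responds only to a part of the population. Such populations can nevertheless act in unison \cite{Winfree}. A theory of this kind of self-organization has to explain how local interactions overcome diversity and noise, however large the system is.

For units that communicate through brief pulses, the question goes back to Peskin's model of the cardiac pacemaker, a set of leaky integrate-and-fire oscillators coupled all-to-all \cite{Peskin}. Peskin conjectured first that identical units end up firing together, and second that they still do so when they are not quite identical. Mirollo and Strogatz proved the first conjecture for almost all initial states, and raised the problem of local coupling \cite{Mirollo}. Work on the second conjecture has mostly kept the all-to-all geometry. It includes the study of quenched disorder by Bottani \cite{Bottani}, the theorem of Senn and Urbanczik for similar units without leak \cite{Senn}, and results for modified couplings \cite{Akhmet}. Conditions for synchronous spiking in heterogeneous networks have also been given for a different, synaptically coupled model \cite{Lee}.

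With local interactions it is less clear what to expect. Simulations of lattices show synchrony for identical units \cite{Corral95}, but also avalanches of all sizes when the periods are diverse \cite{Corral97}. In a chain with symmetric sinusoidal coupling of fixed strength and random frequencies, the probability of locking vanishes as the chain grows \cite{Strogatz88}. Analytical results on pulse-coupled rings mainly concern identical units, either through the stability of periodic patterns \cite{Diaz,Goel} or through responses that delay as well as advance \cite{Nunez}. Our starting point is the work of Vilar and Corral \cite{Vilar}, who found that the Mirollo--Strogatz condition, an increasing phase response, also synchronizes a directed ring of identical units. Their argument has two ingredients: neighbors that fire together once do so forever (a {\it capture}), and phase-space volume expands until a capture occurs. Both can fail when the units differ, as an example below shows.

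In this Letter we prove that synchronization on the directed ring survives diversity and noise, within an explicit tolerance that is independent of the size of the ring. Captures are replaced by a quantity that remains monotone for unequal units: the number of units that have received a pulse and have not yet fired. We know of no earlier proof of almost global synchronization for weakly and locally coupled, nonidentical units of Peskin's type.

Consider $N\ge2$ units labeled modulo $N$, where unit $i$ sends pulses to unit $i+1$. We measure the phases $\phi_i$ in units of time, so that $d\phi_i/dt=1$ between events. At time zero, and after each of its firings, unit $i$ draws a threshold $T_i+\xi$. The draws $\xi$ are independent and have a common law, whose support has minimum $0$ and maximum $\eta<\infty$. The case $\eta=0$ is the noise-free model, with natural periods $T_i$. The initial phases are arbitrary numbers $\phi_i\in[0,T_i)$.

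A unit fires when its phase reaches its threshold. The firing of $i-1$ immediately changes the phase of $i$ according to
\[
\phi_i\to h_i(\phi_i)\equiv\phi_i+\Delta_i(\phi_i).
\]
If this takes $i$ to its threshold or beyond, $i$ is triggered and fires at the same instant. As in Ref.~\cite{Vilar}, a unit fires at most once at a given instant and is left with phase zero. Every firing of $i-1$ counts as a pulse for $i$, even if $i$ has already fired at that instant. The ring {\it synchronizes} if, after a finite time, all $N$ units always fire together.

The phase response curves are continuously differentiable and satisfy
\begin{equation}
0\le\Delta_i(0)<T_i,\qquad 0<\gamma\le\Delta_i'\le\Gamma .
\label{mono}
\end{equation}
Only the phases $\phi\ge0$ with $h_i(\phi)\le T_i+\eta$ matter, since any later pulse triggers the unit. We may therefore extend $\Delta_i$ to the real line with the same bounds on its slope. Our tolerance condition is
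\begin{equation}
T_i+\eta-T_{\min}\le\Delta_i(0)\qquad\text{for all } i,
\label{tol}
\end{equation}
where $T_{\min}=\min_jT_j$. It does not restrict the order of the units along the ring, nor does it require their curves to be close to each other. We use the constants
\[
a_i=h_i^{-1}(T_i)\in(0,T_i),\qquad a=\min_i a_i,\qquad
\tau=\max_iT_i+\eta,\qquad
\kappa=\min\Big\{\frac{\gamma}{1+\gamma},\frac1{1+\Gamma}\Big\}.
\]
Every unit has fired by time $\tau$. For $t\ge\tau$ we write $s_i(t)$ for the last firing time of $i$ up to and including $t$. A {\it wave} is an unsynchronized orbit on which all the units fire at regular intervals of the same length.

\begin{theorem}
Assume (\ref{mono}), (\ref{tol}), and $\eta=0$. Every orbit either synchronizes or coincides with a wave after a finite time. Up to time shifts there are finitely many waves. Each is unstable: an arbitrarily small delay of a suitable firing sends the ring to synchrony or to a different wave.
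\end{theorem}

\begin{theorem}
Without noise, the ring synchronizes from Lebesgue-almost every initial state in each of the following cases.

(a) The units are Peskin's: $dv_i/dt=S_i-v_i$, with threshold $1$ and reset $0$, and a pulse adds a fixed $\varepsilon\in(0,1)$ to $v_i$. The currents $(S_1,\dots,S_N)\in(1,\infty)^N$ lie outside a set of measure zero and satisfy
\begin{equation}
S_{\max}-S_{\min}\le\varepsilon\,(S_{\max}-1).
\label{peskin}
\end{equation}

(b) The curves are $\Delta_i(\phi)=\varepsilon T_iZ_i(\phi/T_i)$, where each $Z_i$ is real analytic on the whole line, $Z_i(0)>0$, and $Z_i'>0$ on $[0,1]$. The positive parameters $(\varepsilon,T_1,\dots,T_N)$ lie outside a set of measure zero and satisfy $1-T_{\min}/T_i\le\varepsilon Z_i(0)<1$ for all $i$.
\end{theorem}

\begin{theorem}
Assume (\ref{mono}), (\ref{tol}), and $\eta>0$. From every initial state the ring synchronizes almost surely, in a time of finite mean. Moreover,
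\begin{equation}
\mathbb E\Big[\frac1N\sum_{i}|s_i(t)-s_{i-1}(t)|\Big]\le\frac{C_*}{\ln(t/\tau)}
\qquad(t\ge2\tau),
\label{uniform}
\end{equation}
where $C_*$ depends only on $\gamma,\Gamma,a,\tau$ and the law of the noise, and not on $N$.
\end{theorem}

For instance, fix $S>1$ and draw Peskin's currents independently from any density on $[S-\varepsilon(S-1),S]$. By Theorem 2(a), rings of every size then synchronize with probability one from uniformly random initial states. Case (b) includes the increasing linear responses simulated in Ref.~\cite{Vilar}.

The proof has three parts. The first shows that pending pulses behave as particles that move around the ring and merge, but are never created. The second shows that, without noise, these particles can avoid each other forever only on a wave. The third shows that noise forces them to collide. Conditions (\ref{mono}) and (\ref{tol}) are assumed in all three.

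\medskip

We begin with the first part. A {\it cycle} of a unit is an interval $(s,t]$ between two of its consecutive firings.

\begin{lemma}
Every cycle has length between $a$ and $\tau$, and contains at least one pulse.
\end{lemma}

\pf The upper bound holds because phases grow at least at unit speed. Suppose that a cycle $(s,t]$ of $i$ is shorter than $a$. With at most one pulse, the phase could not exceed $h_i(t-s)<T_i$. So there are at least two pulses, and $i-1$ has a cycle $(s',t']$ with $s<s'<t'\le t$, which is again shorter than $a$. Repeating this $N$ times gives a firing of $i$ strictly between $s$ and $t$, a contradiction. In particular, firings cannot accumulate, and the dynamics is defined for all times.

Now suppose that a cycle $(s,t]$ of $i$ contains no pulse. Then $t-s\ge T_{\min}$. In this interval $i$ fires and $i-1$ does not. Going around the ring, we find a unit $j$ that does not fire in $(s,t]$ although $j-1$ does. By (\ref{tol}), its phase at time $t$ is at least
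\[
t-s+\Delta_j(0)\ge T_j+\eta .
\]
So $j$ must have fired, a contradiction.\done

For $t\ge\tau$, say that unit $i$ holds a {\it token} if $s_{i-1}(t)>s_i(t)$, that is, if it has received a pulse since it last fired. Let $W(t)$ be the number of tokens. It is a discrete relative of the winding number of a ring of phases \cite{Winfree}.

At any firing instant, the units that fire are either the whole ring or a union of maximal arcs. We call such an arc $l,\dots,r$ an {\it avalanche}, and $l$ its {\it head}.

\begin{lemma}
After time $\tau$ the tokens evolve as follows. Just before an avalanche $l,\dots,r$, its head holds a token. This token jumps to $r+1$ and merges with any tokens on $l+1,\dots,r+1$. A firing of the whole ring erases all the tokens. Hence $W$ never increases, and the ring synchronizes if and only if $W$ reaches zero.
\end{lemma}

\pf The head receives no pulse at the instant of the avalanche. By Lemma 1 it received one earlier in its cycle, so it holds a token. Afterwards the units that fired hold no token, and $r+1$ holds one. The sets $\{l,\dots,r+1\}$ of simultaneous avalanches are disjoint, and nothing changes outside them. After a firing of the whole ring all the $s_i$ are equal, so $W=0$. When $W=0$ no unit can be a head, so every later firing involves the whole ring.\done

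A {\it collision} is a merger or an erasure of tokens. A pulse that reaches a unit already holding a token always produces a collision.

The {\it lag} $d$ of a cycle is the time from its last pulse to its end. Suppose that a cycle of $i$ has threshold $T_i+\xi$ and a single pulse, which arrives a time $x$ after the cycle begins. Its lag and its length $I$ are
\begin{equation}
d=[T_i+\xi-h_i(x)]_+,\qquad I=x+d=\max\{x,\;T_i+\xi-\Delta_i(x)\},
\label{lag}
\end{equation}
where $[u]_+=\max\{u,0\}$. For any cycle, let $J$ be the time from its last pulse to the next pulse, so that $J$ is the length of a cycle of $i-1$. That next pulse finds unit $i$ at the phase
\begin{equation}
x^+=J-d .
\label{next}
\end{equation}
Recursions of this kind also describe conduction delays in rings of cardiac tissue \cite{Ito}.

\medskip

We turn to the second part, in which $\eta=0$. Take an orbit that does not synchronize. By Lemma 2 there are finitely many collisions, and eventually $W$ equals a constant $w\ge1$. Then every late cycle contains exactly one pulse. Here ``late'' means after a finite time, which we will increase finitely many times.

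We first show that captures eventually become permanent, because the unit that is hardest to trigger removes all short intervals from the pulse train. Put $A=\max_ia_i$. Call a unit a {\it follower} if $d=0$ in all its late cycles, and a {\it leader} if $d>0$ in all of them. We claim that if all late cycles of $i-1$ have length at least $A$, then the same is true of $i$, and $i$ is either a follower or a leader.

Indeed, suppose that $d=0$ in one late cycle of $i$. Then $x^+=J\ge A\ge a_i$, so the next cycle has zero lag and length $J\ge A$. By induction $i$ is a follower, and the claim holds. Otherwise $i$ is a leader, and all its late cycles have $x<a_i$ and $I=T_i-\Delta_i(x)$. If one of them had $I<A$, then (\ref{lag}) and (\ref{next}) would give
\[
x^+-x=J-I\ge A-I>0,
\]
and the next cycle would be shorter still. Thus $x$ would increase by at least the same positive amount in every later cycle, contradicting $x<a_i$. This proves the claim.

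By (\ref{lag}), a cycle of $i$ with one pulse has length at least $a_i$. We can therefore start from a unit with $a_i=A$ and apply the claim $N$ times around the ring. It follows that every unit is a follower or a leader. Each late avalanche begins at a leader and stops just before the next one. Since the whole ring never fires at once, there are at least two leaders.

Next we show that all late cycles have the same length. For a late avalanche $e$ with head $l$, let $t(e)$ be its time and $I(e)$ the length of the cycle of $l$ that it ends. Define two successors of $e$: the avalanche $e^\uparrow$ that delivers the next pulse to $l$, and the next avalanche $e^+$ with head $l$. Both occur in $(t(e),t(e)+\tau]$. The head of $e^\uparrow$ is the preceding leader, and $l-1$ fires exactly when that leader does. Hence $J=I(e^\uparrow)$, and
\[
I(e^+)-I(e)=\Delta_l(x)-\Delta_l(x^+)=g\,[I(e)-I(e^\uparrow)]
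\]
for some $g\in[\gamma,\Gamma]$. Equivalently,
\begin{equation}
I(e)=\frac{g}{1+g}\,I(e^\uparrow)+\frac1{1+g}\,I(e^+).
\label{mean}
\end{equation}
Each length is thus an average of two future lengths, with weights at least $\kappa$.

Let $P$ be the supremum of $I$ over the late avalanches, and put $D=P-I\ge0$. By (\ref{mean}), one successor of $e$ has $D\le D(e)$, one has $D\ge D(e)$, and both have $D\le D(e)/\kappa$. Fix a late avalanche $f$ and a number $\zeta>0$. Starting from an avalanche with $D<\zeta$ and following successors along which $D$ does not increase, we find an avalanche $e$ later than $f$ with $D(e)<\zeta$. Consider the window
\[
\big(t(e)+N\tau,\;t(e)+(N+1)\tau\big].
\]
Any avalanche in it can be reached from $e$ in at most $m=N+(N+1)\tau/a$ steps. One takes steps $\uparrow$ until the head is the right leader, and then steps $+$. So $D\le\kappa^{-m}\zeta$ throughout the window. On the other hand, a sequence of successors of $f$ along which $D$ does not decrease must visit the window, because its steps last at most $\tau$. Therefore $D(f)\le\kappa^{-m}\zeta$. Since $\zeta$ is arbitrary, $D(f)=0$, and the orbit is eventually a wave of period $P$.

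On this wave a leader $l$ receives its pulse at the phase $x_l=\Delta_l^{-1}(T_l-P)>0$. It holds a token for a fraction $1-x_l/P$ of the time, whereas followers never hold one. Hence
\[
\sum_{l\ \mathrm{leader}}\Big(1-\frac{\Delta_l^{-1}(T_l-P)}{P}\Big)=w .
\]
Where all the $x_l$ are positive, the left side is strictly increasing in $P$. The set of leaders and the integer $w\le N$ therefore determine $P$ and all the lags, and so they determine the wave up to a time shift. This proves Theorem 1 except for the instability, which will follow from Lemma 3.

To prove Theorem 2, note that Peskin's units have $v_i=S_i(1-e^{-\phi_i})$, so that
\[
T_i=\ln\frac{S_i}{S_i-1},\qquad \Delta_i(\phi)=-\ln\Big(1-\frac{\varepsilon e^{\phi}}{S_i}\Big).
\]
Condition (\ref{mono}) holds on the relevant range of phases. Condition (\ref{tol}) reads $(1-\varepsilon)(S_{\max}-1)\le S_i-1$ for all $i$, which is (\ref{peskin}). In case (b) both conditions follow directly from the hypotheses. By what we have just proved, an orbit that does not synchronize contains two cycles of exactly equal length that belong to different units $l$ and $l'$, each with a single pulse and a positive lag. We show that this coincidence has measure zero.

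An {\it itinerary} is the list of all firings up to some time, with their order and their ties, and with each firing marked as spontaneous or triggered. There are countably many itineraries. Fix one, together with two cycles in it that belong to different units $l,l'$ and have a single pulse and a positive lag. The itinerary gives recursive formulas for the firing times. A triggered firing has the same time as the firing that triggers it, and the time of a spontaneous firing is a function of strictly earlier ones. We regard these formulas as functions of the parameters and the initial state, also at points where they do not describe a true orbit.

In case (a), $(S_i-v_i)e^t$ is constant between events, and a pulse lowers it by $\varepsilon e^t$. Put $z_i=1/(S_i-1)$, and $y=e^t$ for each firing. A spontaneous firing of $i$ satisfies
\[
y=y_0+z_i\Big(y_0-\varepsilon\sum_q y_q\Big),
\]
where $y_0$ refers to the previous firing of $i$ and the sum runs over the pulses in between. For the first firing of $i$ the formula is $y=1+z_i(1-v_i(0)-\varepsilon\sum_qy_q)$. Every $y$ is thus a polynomial in $(z,v(0))$ that equals $1$ at $z=0$. For the two chosen cycles, the ratios $y/y_0$ are
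\[
1+(1-\varepsilon)z_l+O(|z|^2)\qquad\text{and}\qquad 1+(1-\varepsilon)z_{l'}+O(|z|^2).
\]
After clearing denominators, their equality is a nontrivial polynomial equation, and it holds only on a null set.

In case (b) the formulas are built from sums and compositions of the maps $\phi\mapsto\phi+\varepsilon T_iZ_i(\phi/T_i)$. They are analytic in $(\varepsilon,T,\phi(0))$ on the connected set $\mathbb R\times(0,\infty)^N\times\mathbb R^N$. At $\varepsilon=0$ the two lengths are $T_l$ and $T_{l'}$. Their difference is therefore a nonzero analytic function, whose zero set is null. In both cases, a countable union and Fubini's theorem complete the proof of Theorem 2.

\medskip

In the third part we allow noise. The length of a cycle now fluctuates with its threshold, so we work with its lag. Define the {\it level} of a cycle of unit $i$ with lag $d$ by
\[
\Phi=\Phi_i(d)\equiv d+h_i^{-1}(T_i+\eta-d).
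\]
By (\ref{lag}) and (\ref{next}), this is the interval between pulses that would reproduce the lag $d$ if the next threshold were as high as possible. We have $\kappa\le\Phi_i'\le1$ and $0<\Phi_i(0)\le\tau$, so all levels lie in $[0,2\tau]$. The following inequality takes the place of (\ref{mean}).

\begin{lemma}
Let $C$ and $C^+$ be consecutive cycles of unit $i$. Suppose that $C^+$ contains a single pulse, delivered after time $\tau$ by an avalanche with no collision. Let $C^\uparrow$ be the cycle of the head that this avalanche ends. Denote the three levels by $\Phi,\Phi^+,\Phi^\uparrow$, and the draws for $C^+$ and $C^\uparrow$ by $\xi^+$ and $\xi^\uparrow$. Then
\begin{equation}
\Phi^+-\Phi\ \ge\ -(1+\Gamma)[\Phi^\uparrow-\Phi]_+-(\eta-\xi^+)+\kappa^2(\eta-\xi^\uparrow).
\label{level}
\end{equation}
\end{lemma}

\pf Let $l$ be the head, and let $I^\uparrow$ and $d^\uparrow>0$ be the length and the lag of $C^\uparrow$. Just before the avalanche there is no token on $l+1,\dots,i-1$, so $s_l\le\dots\le s_{i-1}$. Hence $J\le I^\uparrow$. The last pulse of $C^\uparrow$ found $l$ at the phase $h_l^{-1}(T_l+\xi^\uparrow-d^\uparrow)$, which is at least the time then elapsed in that cycle. Since $(h_l^{-1})'\ge\kappa$,
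\begin{equation}
J\le I^\uparrow\le d^\uparrow+h_l^{-1}(T_l+\xi^\uparrow-d^\uparrow)\le\Phi^\uparrow-\kappa(\eta-\xi^\uparrow).
\label{Jbound}
\end{equation}
Let $d$ and $d^+$ be the lags of $C$ and $C^+$. Equations (\ref{lag}) and (\ref{next}) give $d^+\ge T_i+\xi^+-h_i(J-d)$, and the definition of the level gives $d=T_i+\eta-h_i(\Phi-d)$. Subtracting,
\[
d^+-d\ge\lambda(\Phi-J)-(\eta-\xi^+)
\]
for some $\lambda\in[1,1+\Gamma]$. Finally, $\Phi^+-\Phi=\mu(d^+-d)$ for some $\mu\in[\kappa,1]$. Inserting (\ref{Jbound}) gives (\ref{level}).\done

This lemma completes the proof of Theorem 1. For $\eta=0$ it implies $\max\{\Phi^+,\Phi^\uparrow\}\ge\Phi$. On a wave of period $P$, leaders have level $P$ and followers have level $a_i\le P$. Delay one firing of a leader slightly, so that its level exceeds $P$. Since $P=T_l-\Delta_l(x_l)<T_{\min}$, the altered cycle is still shorter than $T_{\min}$, and the proofs of Lemmas 1 and 2 are unaffected. Lemma 3 also applies with the altered cycle as $C$, because only the lag of $C$ enters its proof. If a collision ever occurs, $W$ drops permanently. If none occurs, there are levels above $P$ at arbitrarily late times. In either case the orbit cannot end on a time shift of the original wave, so it ends in synchrony or on another wave.

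Now let $\eta>0$. Fix constants, independent of $N$, by
\[
R=\lceil\tau/a\rceil+2,\qquad
\delta=\frac{\kappa^2\eta}{2(3+\Gamma)^R},\qquad
Q=\lfloor2\tau/\delta\rfloor+1,\qquad K=QR,\qquad L=(K+1)\tau .
\]
Call a draw {\it high} if $\xi\ge\eta-\delta$, and {\it low} if $\xi\le\eta/2$. Let $p\in(0,1)$ be the smaller of the probabilities of these two events.

At a time $t\ge\tau$, choose a token $\alpha_0$. Walking from it against the direction of the coupling, call the next tokens $\alpha_1,\dots,\alpha_K$, with repetitions if $W(t)\le K$. Let $B$ be the set of units visited in this walk, endpoints included.

\begin{lemma}
Given the history up to time $t$, the probability that one of $\alpha_0,\dots,\alpha_K$ collides during $(t,t+L]$ is at least $p^{(L/a+1)|B|}$.
\end{lemma}

\pf We follow a sequence of cycles, stopping if one of these tokens collides. The first is the current cycle of the unit that holds $\alpha_0$. Each {\it step} leads from the cycle $C$ just followed to either $C^\uparrow$ or $C^+$, in the notation of Lemma 3. The steps are grouped into {\it rounds}. A round that starts from a cycle of level $\Phi_0$ has the target $\Phi_0+\delta$. At each step we choose $C^\uparrow$ if its level reaches the target, and $C^+$ otherwise. As soon as the chosen cycle reaches the target, a new round starts from it.

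These steps are well defined. Tokens move forward and keep their order, and every pulse is carried by a token that crosses the corresponding bond. By induction, the cycle followed after $k$ steps ends when $\alpha_k$ leaves or passes its unit, and the next pulse to that unit is brought by $\alpha_{k+1}$. A second pulse in $C^+$ would be a collision with $\alpha_{k+1}$. So Lemma 3 applies whenever we choose $C^+$ in the first $K$ steps. The head that sends the pulse lies between the position of $\alpha_{k+1}$ at time $t$ and the unit being followed. Thus all these heads, and all the followed units, belong to $B$. The first cycle ends by $t+\tau$ and each step lasts at most $\tau$, so $K$ steps are completed by $t+L$.

During this construction, require every draw made at the end of a followed cycle to be high, and every other draw in $B$ to be low. Each requirement is determined before the draw is made, and by Lemma 1 there are at most $(L/a+1)|B|$ such draws. So all the requirements are met with probability at least $p^{(L/a+1)|B|}$. Suppose that they are met and that none of the listed tokens collides by $t+L$. We will reach a contradiction.

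We claim that each of the first $Q$ rounds takes at most $R$ steps. Otherwise, consider the first round that does not. It follows consecutive cycles $C_0,C_1,\dots,C_R$ of a single unit $i$, and these cycles, as well as the corresponding head cycles $C_1^\uparrow,\dots,C_R^\uparrow$, all have levels below $\Phi_0+\delta$. Let $u_r>0$ be the target minus the level of $C_r$, so that $u_0=\delta$. The draws for $C_1,\dots,C_R$ are high. Hence (\ref{level}) gives
\[
u_r\le(2+\Gamma)u_{r-1}+\delta-\kappa^2(\eta-\xi_r^\uparrow),
\]
and in particular $u_r\le(3+\Gamma)^r\delta$. The cycle $C_R^\uparrow$ ends more than $(R-1)a>\tau$ after the start of the round, so it began during the round. It belongs to a unit of $B$ other than $i$, so its draw was low. Therefore
\[
u_R\le(3+\Gamma)^R\delta-\kappa^2\eta/2=0,
\]
which contradicts $u_R>0$ and proves the claim. Thus $Q$ rounds are completed within $K$ steps. They raise the level by at least $Q\delta>2\tau$, which is impossible.\done

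To finish the proof of Theorem 3, write $W=W(t)$ and suppose that $W\ge1$. The sum of $|B|-1$ over the $W$ choices of $\alpha_0$ is at most $KN$. For at least half of the choices, therefore, $|B|\le 2KN/W+1\le3KN/W$. For each of them, Lemma 4 gives a collision with probability at least $e^{-bN/W}$, where $b=3K(L/a+1)\ln(1/p)$. A given token appears in at most $K+1$ of the lists, and a collision removes at least half of the tokens involved in it. With $c=1/(4K+4)$, the density $\rho=W/N$ thus obeys
\begin{equation}
\mathbb E\big[\rho(t+L)\,\big|\,\text{history up to }t\big]\le\rho(t)-c\,\rho(t)\,e^{-b/\rho(t)},
\label{decay}
\end{equation}
where the right side is read as zero if $\rho(t)=0$.

A nonzero density is at least $1/N$. Hence $\mathbb E\,W(\tau+mL)\le N(1-ce^{-bN})^m$, and by Lemma 2 the synchronization time is almost surely finite and has finite mean.

For the uniform bound, put $r_m=\mathbb E\,\rho(\tau+mL)$. The function $\rho e^{-b/\rho}$ is convex, so (\ref{decay}) and Jensen's inequality give $r_{m+1}\le r_m(1-ce^{-b/r_m})$. If $m\ge2$ and $r_m>2b/\ln m$, then $e^{-b/r_k}>m^{-1/2}$ for all $k\le m$, and so $r_m\le e^{-c\sqrt m}$. In every case,
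\[
r_m\le\max\big\{2b/\ln m,\ e^{-c\sqrt m}\big\}.
\]
The differences $s_i-s_{i-1}$ add up to zero, have size at most $\tau$, and are negative exactly at the tokens. Thus $\sum_i|s_i-s_{i-1}|\le2\tau W$. Since $W$ never increases, (\ref{uniform}) follows, and Theorem 3 is proved.

\medskip

To illustrate the role of the hypotheses, we return to the noise-free ring. First, no weaker condition on the numbers $T_i$ and $\Delta_i(0)$ alone can replace (\ref{tol}). After a firing of the whole ring, the next firing occurs a time $T_{\min}$ later, and it involves every unit if and only if
\begin{equation}
T_i-T_{\min}\le\Delta_i(T_{\min})\qquad\text{for all }i.
\label{exist}
\end{equation}
If (\ref{tol}) fails, then (\ref{exist}) fails too for curves with the same values at zero and sufficiently small positive slopes, and no orbit synchronizes. For Peskin's units, (\ref{exist}) reads $S_{\max}-S_{\min}\le\varepsilon S_{\max}$. So (\ref{peskin}) covers a fraction $1-1/S_{\max}$ of the range of diversity for which a synchronous state exists at all.

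Second, the existence of a synchronous state does not make it globally attracting. Take three units with periods $(40,65,78)$ and $\Delta_i(\phi)=\phi$, which satisfy (\ref{exist}) but not (\ref{tol}). The phases after successive avalanches can be
\begin{align*}
(0,0,68)&\to(20,10,0)\to(0,60,20)\to(5,0,50)\to(0,56,0)\\
&\to(9,0,18)\to(0,62,49)\to(6,0,0)\to(0,0,68).
\end{align*}
The third unit fires three times for every four firings of the others, as in a cardiac conduction block. For small $u$, the state $(0,0,68+u)$ evolves as
\[
(20-2u,10-u,0)\to(0,60+2u,20+2u)\to(5-2u,0,50)\to(0,56,0),
\]
and the perturbation is erased. All the inequalities that decide the firings are strict, so this orbit attracts a neighborhood. Its return map has slope zero, so it also persists under small smooth changes of the periods and the curves.

Third, the exceptional parameters in Theorem 2(b) do exist. Take periods $(4,6,6)$ and $\Delta_i(\phi)=T_i/2+\phi$, which satisfy (\ref{tol}). Every state near $(3,1,1/8)$ leads to a state $(0,0,6-s)$ with $1/2<s<1$, and then to
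\[
(2+2s,s,0)\to(0,7-2s,2-2s)\to(2s-1,0,5)\to(0,5,0)\to(1,0,5)\to(0,5,0).
\]
Units $1$ and $2$ fire together once and never again, so a capture is undone. Moreover, an open set of initial states collapses onto a single unstable wave, as happens for the unstable attractors of networks with delays \cite{Timme}. Neither ingredient of the argument for identical units survives here, whereas the number of tokens remains monotone.

In summary, on a directed ring with instantaneous excitatory pulses and increasing responses, exact synchrony withstands an amount of diversity and bounded noise that is set by the response at zero phase and does not shrink with the size of the ring. Within this tolerance, synchrony is reached from almost every state for generic Peskin units, and almost surely from every state when threshold noise is present. The mechanism is the coalescence of pending pulses, which does not need neighbors to stay together once they have met. We have not estimated the duration of the noise-free transient, and we do not claim that the rate in (\ref{uniform}) is optimal. Our arguments use the direction of the coupling, and they leave open whether a size-independent tolerance exists for bidirectional chains.

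\end{document}
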